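\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\nf}[1]{\lVert #1 \rVert_\F}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{argmin}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\title[Convergence for generalized matrix nearness problems]{An elementary convergence proof for\\ generalized matrix nearness problems}
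\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Given matrices $A,B,C$ and a loss function $f$, consider minimizing $f(A-BXC)$ under constraints on $X$. The main theorem of Wang, Li, and Lim asserts that their iteration for this problem converges to a global minimizer from every initial point. As printed, the theorem is false: it needs the feasible residuals $A-BXC$ to form a closed convex set. We will show that this hypothesis is necessary, and then prove the corrected theorem in about a page. The proof uses one quadratic identity, Jensen's inequality, and a convergent subsequence. Unlike the standard proofs, it does not need a Lagrange multiplier to start from, and so requires no separation theorem, subdifferential calculus, or operator theory.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article concerns the main theorem of \cite{WLL}, in which Wang, Li, and Lim, building on \cite{LL}, studied the \emph{generalized matrix nearness problem}
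\begin{equation}\label{eq:near}
\min_{X \in \mathcal{S}} \; f(A - BXC).
\end{equation}
Here $A \in \R^{m \times n}$, $B \in \R^{m \times p}$, $C \in \R^{q \times n}$, $\mathcal{S} \subseteq \R^{p \times q}$, and $f : \R^{m \times n} \to \R$ is a subdifferentiable function, assumed to have a minimizer on
\[
\Sh \coloneqq \{A - BXC : X \in \mathcal{S}\}.
\]
Starting from any $\mu > 0$ and any $Y_0, \Delta_0 \in \R^{m \times n}$, their method \cite[Algorithm~2]{WLL} computes
\begin{align}
X_{k+1} &\in \argmin \bigl\{ \nf{Y_k - A + BXC - \Delta_k}^2 : X \in \mathcal{S} \bigr\}, \label{eq:X}\\
Y_{k+1} &\in \argmin \bigl\{ f(Y) + \tfrac{\mu}{2} \nf{Y - A + BX_{k+1}C - \Delta_k}^2 : Y \in \R^{m \times n} \bigr\}, \label{eq:Y}\\
\Delta_{k+1} &= \Delta_k - Y_{k+1} + A - BX_{k+1}C. \label{eq:D}
\end{align}
The theorem \cite[Theorem~5.3]{WLL} makes three assertions:
\begin{enumerate}[\upshape (a)]
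\item $(Y_k,\Delta_k)$ converges to a pair $(Y_*,\Delta_*)$, where $Y_* = A - BX_*C$ for a global minimizer $X_*$ of \eqref{eq:near} and $\Delta_*$ is a Lagrange multiplier;
\item the distance from $(Y_k,\Delta_k)$ to this limit never increases, which is what \cite{WLL} calls sublinear convergence;
\item when $B$ and $C^\tp$ have full column rank, $X_*$ is unique and $X_k \to X_*$.
\end{enumerate}
Our goal is a simpler proof. The statement needs a repair first, and we describe these two matters in turn.

\subsection{Necessity of convexity}

No condition is placed on $\mathcal{S}$ in \cite[Theorem~5.3]{WLL}, and in that generality the theorem is false. We will prove it whenever $\Sh$ is \emph{closed and convex}. No weaker condition on $B$, $C$, $\mathcal{S}$ will do. Without closedness, the step \eqref{eq:X} has no solution for some initial points. Without convexity, there is always an $A$ for which (a) fails, even in the Frobenius norm. We show this in Section~\ref{sec:nec}, along with a $2 \times 2$ rank constrained problem on which the iteration stalls in every Schatten norm.

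Two smaller corrections are also forced; see Example~\ref{ex:small}. The subgradient of $f$ at $Y_*$ is $\mu\Delta_*$ and not $\Delta_*$. Uniqueness in (c) must mean that $Y_*$ determines $X_*$, as \eqref{eq:near} may have other minimizers. With these corrections, Theorem~\ref{thm:conv} establishes all of (a)--(c), for every $f$, $\mu$, and initial point allowed in \cite{WLL}.

\subsection{Convergence without a given multiplier}\label{sec:hist}

The iteration \eqref{eq:X}--\eqref{eq:D} has a long history. It is an instance of the alternating direction method of multipliers \cite{GM, GlM}, or equivalently of Douglas--Rachford splitting, and its convergence in the convex case is classical. The proofs known to us are of two kinds. Those in \cite{EB, LM} change variables, show that the iteration is driven by a firmly nonexpansive operator, and apply a convergence theorem for such operators. Those in \cite[Appendix~A]{Boyd} and \cite{Sv11, Sv18, WLL} estimate the distance to a solution directly; the simplest we know is Svaiter's \cite{Sv18}.

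Both kinds start from a minimizer \emph{together with its multiplier}. As our hypothesis provides only a minimizer, they have to be preceded by a duality argument. This is the subdifferential sum rule \cite[Theorem~23.8]{Rock}, which rests on the separation theorem, and it enters \cite{WLL} as Lemma~5.1.

The proof in Section~\ref{sec:conv} removes this stage and uses no operator theory. It has a single estimate, read off from a quadratic identity, and applies it twice:
\begin{enumerate}[\upshape (i)]
\item at a minimizer, with zero in place of the multiplier, where Jensen's inequality shows that the iterates are bounded;
\item at a cluster point of the iterates, where it gives monotonicity and hence convergence.
\end{enumerate}
The existence of a multiplier becomes a conclusion. The saving is possible because $f$ is finite everywhere; the classical theorems cover more general problems, about which we make no claim.

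Several ingredients come from earlier work. At a minimizer and its multiplier, our estimate gives Svaiter's inequality \cite[Lemma~3.1]{Sv18}, and (ii) is the usual Fej\'er monotonicity argument. Related estimates with function values are summed and combined with Jensen's inequality in \cite{DY, HY, LY} to obtain rates for averaged iterates. Ryu, Liu, and Yin \cite{RLY} use such an estimate to study objective values when there may be no multiplier. Obtaining multipliers as limits of iterates is familiar for penalty and augmented Lagrangian methods; see, for example, \cite{HS, Tan}. The step we have not seen elsewhere is (i), where one extra point is inserted in Jensen's inequality to make the average of the iterates feasible.

\section{Conventions and notations}\label{sec:not}

We write $\ip{Y}{Z} \coloneqq \tr(Y^\tp Z)$, with $\nf{\,\cdot\,}$ the corresponding Frobenius norm, and $\conv$ for convex hull. As in \cite{WLL}, $G \in \partial f(Y)$ means that $f(Z) \ge f(Y) + \ip{G}{Z-Y}$ for all $Z \in \R^{m \times n}$, and $f$ is subdifferentiable if $\partial f(Y) \ne \varnothing$ for all $Y$. Such an $f$ is a supremum of affine functions and thus convex. A real-valued convex function on $\R^{m \times n}$ is continuous \cite[Corollary~10.1.1]{Rock}. Apart from Jensen's inequality for finite sums, this is the only fact from convex analysis that our convergence proof quotes.

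For $k \ge 1$, let $Z_k \coloneqq A - BX_kC \in \Sh$. Then \eqref{eq:X} says that $Z_{k+1}$ is a point of $\Sh$ nearest to $Y_k - \Delta_k$, and \eqref{eq:D} becomes
\begin{equation}\label{eq:sum}
Y_{k+1} + \Delta_{k+1} = Z_{k+1} + \Delta_k.
\end{equation}
The objective in \eqref{eq:Y} is continuous and tends to infinity with $\nf{Y}$, since $f$ has an affine minorant, so this step always has a solution. A nonempty set contains a nearest point to every matrix exactly when it is closed. Hence the iteration is defined for all initial points if and only if $\Sh$ is closed.

We call $(Y_*,\Delta_*)$ an \emph{optimal pair} if
\begin{equation}\label{eq:opt}
Y_* \in \Sh, \qquad \mu\Delta_* \in \partial f(Y_*), \qquad \ip{\Delta_*}{Z - Y_*} \ge 0 \quad \text{for all } Z \in \Sh.
\end{equation}
With $Y_* = A - BX_*C$, the last condition reads $\tr\bigl(\Delta_*^\tp B(X_* - X)C\bigr) \ge 0$ for all $X \in \mathcal{S}$, which is the multiplier condition \cite[Equation~5.7]{WLL}. It is preserved under convex combinations of $Z$, so an optimal pair satisfies
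\begin{equation}\label{eq:cert}
f(Z) \ge f(Y_*) + \mu\ip{\Delta_*}{Z - Y_*} \ge f(Y_*) \quad \text{for all } Z \in \conv \Sh.
\end{equation}
In particular, $X_*$ is a global minimizer of \eqref{eq:near}.

\section{Necessity of convexity}\label{sec:nec}

This section justifies our changes to the statement and is not used in the convergence proof. The argument in \cite{WLL} relies tacitly on convexity of $\Sh$ in two places: the sum rule in its Lemma~5.1 and the projection inequality in its Equation~5.11. We first show that no other argument could avoid it.

\begin{proposition}[Failure for every nonconvex set]\label{prop:nec}
Suppose $\mathcal{T} \coloneqq \{BXC : X \in \mathcal{S}\}$ is closed and not convex. Let $A \in (\conv \mathcal{T}) \setminus \mathcal{T}$ and $f = \nf{\,\cdot\,}$. Then $f$ has a minimizer on $\Sh$, but there is no optimal pair for any $\mu > 0$. Moreover, if $\mu$ is small enough, there is no initial point from which $Y_k$ converges to a minimizer of $f$ on $\Sh$.
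\end{proposition}
\begin{proof}
As $\Sh$ is closed and $0 \notin \Sh$, the minimum of $f$ on $\Sh$ is attained and has a value $\delta > 0$. As $0 \in \conv\Sh$, an optimal pair would give $0 = f(0) \ge \delta$ by \eqref{eq:cert}, a contradiction.

Write $0 = \sum_i \lambda_i W_i$ as a convex combination of points $W_i \in \Sh$. Suppose $Y_k \to Y_*$ with $\nf{Y_*} = \delta$. For large $k$ we have $Y_k \ne 0$, and setting the gradient in \eqref{eq:Y} to zero gives $\mu\Delta_k = Y_k/\nf{Y_k}$. So $\Delta_k \to \Delta_* \coloneqq Y_*/(\mu\delta)$, and $Z_k \to Y_*$ by \eqref{eq:sum}. Since $Z_{k+1}$ is at least as near to $Y_k - \Delta_k$ as $W_i$ is, we get $\nf{W_i - Y_* + \Delta_*}^2 \ge \nf{\Delta_*}^2$ in the limit. Averaging with weights $\lambda_i$ gives
\[
\sum\nolimits_i \lambda_i \nf{W_i}^2 + \delta^2 \ge 2\ip{Y_*}{\Delta_*} = 2\delta/\mu,
\]
which is false for small $\mu$.
\end{proof}

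The next two examples use one observation. If $\mu\Delta_0 \in \partial f(Y_0)$ and $Y_0$ is the only point of $\Sh$ nearest to $Y_0 - \Delta_0$, then $(Y_k,\Delta_k) = (Y_0,\Delta_0)$ for all $k$. Indeed, $Z_1 = Y_0$, and the objective in \eqref{eq:Y} then exceeds its value at $Y_0$ by at least $\frac{\mu}{2}\nf{Y - Y_0}^2$.

\begin{example}[Rank constraint]\label{ex:rank}
Let $f$ be any Schatten norm on $\R^{2 \times 2}$, $\mu > 0$ be arbitrary, $B = C = I$, $\mathcal{S} = \{X : \rank(X) \le 1\}$, and
\[
A = \frac{1}{\mu}\begin{bmatrix} 3 & 0 \\ 0 & 2 \end{bmatrix}, \qquad
Y_0 = \frac{1}{\mu}\begin{bmatrix} 3 & 0 \\ 0 & 0 \end{bmatrix}, \qquad
\Delta_0 = \frac{1}{\mu}\begin{bmatrix} 1 & 0 \\ 0 & 0 \end{bmatrix}.
\]
The unique best rank-one Frobenius approximation of $A + \Delta_0 - Y_0 = \diag(1,2)/\mu$ is $X_1 = \diag(0,2)/\mu$, so $Z_1 = Y_0$. Also $\mu\Delta_0 \in \partial f(Y_0)$, because $f(Y) \ge y_{11}$ with equality at $Y_0$. The iteration therefore stays at the value $3/\mu$, whereas $X = \diag(3,0)/\mu$ has value $2/\mu$.
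\end{example}

\begin{example}[Scaling and uniqueness]\label{ex:small}
Let $f$ be the spectral norm on $\R^{2 \times 2}$, $A = \diag(0,1)$, $B^\tp = C = [1,0]$, and $\mathcal{S} = \R$. Then $f(A - BxC) = \max(\lvert x \rvert, 1)$. Every $x \in [-1,1]$ is a minimizer, although $\Sh$ is closed and convex and $B$, $C^\tp$ have full column rank. From $Y_0 = A$ and $\Delta_0 = A/\mu$ the iteration does not move, so $\Delta_* = A/\mu$. Testing the subgradient inequality at $0$ and $2A$ shows that $\Delta_* \in \partial f(Y_*)$ only if $\mu = 1$.
\end{example}

\section{Iterative solutions}

From now on $\Sh$ is closed and convex, and $f$ is subdifferentiable with a minimizer on $\Sh$.

\subsection{Convergence analysis}\label{sec:conv}

Replacing $(f,\mu)$ by $(f/\mu,1)$ changes neither the iterates nor the optimal pairs, so we take $\mu = 1$ in the lemmas and proofs below.

Suppose $P$ minimizes $g + \frac12\nf{\,\cdot - M}^2$ over a convex set, with $g$ convex, and let $Q$ be any point of the set. Comparing $P$ with $P + t(Q-P)$, dividing by $t$, and letting $t \to 0^+$ gives $g(Q) - g(P) \ge \ip{M-P}{Q-P}$. We apply this to \eqref{eq:X} with $g = 0$ on $\Sh$, and to \eqref{eq:Y} with $g = f$. For all $k \ge 0$, it yields
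\begin{alignat}{2}
\ip{Y_k - \Delta_k - Z_{k+1}}{Z_{k+1} - Z} &\ge 0 &\quad &\text{for all } Z \in \Sh, \label{eq:proj}\\
\ip{\Delta_{k+1}}{Y_{k+1} - Y} &\ge f(Y_{k+1}) - f(Y) &\quad &\text{for all } Y \in \R^{m \times n}. \label{eq:prox}
\end{alignat}
The theorem will follow from two lemmas. In the first, the reference pair need not be optimal.

\begin{lemma}[One-step estimate]\label{lem:step}
Let $Y \in \Sh$, $\Delta \in \R^{m \times n}$, and $d_k \coloneqq \nf{Y_k - Y}^2 + \nf{\Delta_k - \Delta}^2$. Then for all $k \ge 0$,
\begin{equation}\label{eq:step}
d_k - d_{k+1} \ge \nf{Z_{k+1} - Y_k}^2 + 2\bigl[f(Y_{k+1}) - f(Y) - \ip{\Delta}{Y_{k+1} - Y}\bigr] + 2\ip{\Delta}{Z_{k+1} - Y}.
\end{equation}
\end{lemma}
\begin{proof}
Put $P = Y_k - Y$, $Q = \Delta_k - \Delta$, $R = Z_{k+1} - Y$ in the identity
\[
\nf{P}^2 + \nf{Q}^2 = \nf{R-P}^2 + \nf{R+Q}^2 + 2\ip{P-Q-R}{R}.
\]
The left side is $d_k$, and $R - P = Z_{k+1} - Y_k$. By \eqref{eq:sum} and \eqref{eq:proj} respectively,
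\[
\nf{R+Q}^2 = d_{k+1} + 2\ip{\Delta_{k+1} - \Delta}{Y_{k+1} - Y}, \qquad \ip{P-Q-R}{R} \ge \ip{\Delta}{Z_{k+1} - Y}.
\]
Now apply \eqref{eq:prox}.
\end{proof}

If $Y$ is a minimizer and $\Delta = 0$, the bracket in \eqref{eq:step} may be negative, because $Y_{k+1}$ need not lie in $\Sh$. However, the discrepancies $Z_k - Y_k$ telescope, so one extra point corrects all of them at once.

\begin{lemma}[Boundedness]\label{lem:bdd}
The sequence $(Y_k,\Delta_k)$ is bounded and $Z_{k+1} - Y_k \to 0$.
\end{lemma}
\begin{proof}
Let $W$ minimize $f$ on $\Sh$. Subtracting $W$ from $A$, $Y_k$, $Z_k$ and replacing $f$ by $f(\,\cdot + W) - f(W)$, we may assume that $0 \in \Sh$, $f(0) = 0$, and $f \ge 0$ on $\Sh$. Let $c \ge 0$ be the maximum of $f$ on the Frobenius unit ball.

Fix $\ell \ge 1$ and write $\Delta_\ell - \Delta_0 = tU$ with $t = \nf{\Delta_\ell - \Delta_0}$ and $\nf{U} \le 1$. Summing \eqref{eq:sum} gives $Y_1 + \dots + Y_\ell + tU = Z_1 + \dots + Z_\ell$. By Jensen's inequality,
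\[
f(Y_1) + \dots + f(Y_\ell) + t f(U) \ge (\ell + t)\, f\biggl( \frac{Z_1 + \dots + Z_\ell + t \cdot 0}{\ell + t} \biggr) \ge 0,
\]
since the point in parentheses is a convex combination of points of $\Sh$. Hence $f(Y_1) + \dots + f(Y_\ell) \ge -ct$, and summing \eqref{eq:step} with $Y = \Delta = 0$ gives
\[
\nf{Y_\ell}^2 + \nf{\Delta_\ell}^2 + \sum_{k=0}^{\ell-1} \nf{Z_{k+1} - Y_k}^2 \le \nf{Y_0}^2 + \nf{\Delta_0}^2 + 2c\nf{\Delta_\ell - \Delta_0}.
\]
The left side grows quadratically in $\nf{\Delta_\ell}$ and the right side at most linearly, so $\Delta_\ell$ is bounded. The right side is then bounded independently of $\ell$, and both claims follow.
\end{proof}

We can now prove the corrected form of \cite[Theorem~5.3]{WLL}.

\begin{theorem}[Global convergence]\label{thm:conv}
Let $\Sh$ be closed and convex, and let $f : \R^{m \times n} \to \R$ be subdifferentiable with a minimizer on $\Sh$. For every $\mu > 0$ and every initial point, the iterates \eqref{eq:X}--\eqref{eq:D} have the following properties.
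\begin{enumerate}[\upshape (a)]
\item $(Y_k,\Delta_k)$ converges to an optimal pair $(Y_*,\Delta_*)$. In particular, $Y_* = A - BX_*C$ for a global minimizer $X_*$ of \eqref{eq:near}.
\item For all $k \ge 0$,
\[
\nf{Y_{k+1} - Y_*}^2 + \nf{\Delta_{k+1} - \Delta_*}^2 + \nf{Z_{k+1} - Y_k}^2 \le \nf{Y_k - Y_*}^2 + \nf{\Delta_k - \Delta_*}^2.
\]
\item If $B$ and $C^\tp$ have full column rank, then $X_*$ is the only matrix with $Y_* = A - BX_*C$, and $X_k \to X_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:bdd}, a subsequence of $(Y_k,\Delta_k)$ has a limit $(Y_*,\Delta_*)$, and $Z_{k+1} \to Y_*$ along the same indices. So $Y_* \in \Sh$. Passing to the limit in \eqref{eq:proj}, and in \eqref{eq:prox} with $k$ in place of $k+1$, gives the other two conditions in \eqref{eq:opt}.

These two conditions make the last two terms of \eqref{eq:step} nonnegative when $(Y,\Delta) = (Y_*,\Delta_*)$, which proves (b). The distance from $(Y_k,\Delta_k)$ to $(Y_*,\Delta_*)$ is thus nonincreasing. It tends to zero along a subsequence, so it tends to zero. Together with \eqref{eq:cert}, this proves (a).

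It follows that $Z_k \to Y_*$. In (c), the linear map $X \mapsto BXC$ is injective, so $Y_*$ determines $X_*$, and $B(X_k - X_*)C = Y_* - Z_k \to 0$ forces $X_k \to X_*$.
\end{proof}

Dropping the term $\nf{Z_{k+1} - Y_k}^2$ from (b) leaves \cite[Equation~5.12]{WLL} with its denominator cleared. This includes $k = 0$ for arbitrary $(Y_0,\Delta_0)$, a case in which the proof of \cite[Lemma~5.2]{WLL} would need $\mu\Delta_0 \in \partial f(Y_0)$. A reader who prefers to assume that an optimal pair exists, as the classical proofs do, may skip the proof of Lemma~\ref{lem:bdd}: summing \eqref{eq:step} at that pair gives the same conclusion.

\subsection{Generalized nearness in Schatten norms}

Any norm, or its $r$th power for $r \ge 1$, is subdifferentiable and has a minimizer on every nonempty closed set. For Schatten norms it therefore remains only to check that $\Sh$ is closed and convex. We go through the constraints of \cite{WLL}, assuming $\mathcal{S} \ne \varnothing$.
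\begin{enumerate}[\upshape (i)]
\item Affine images of compact convex sets are compact and convex, and affine images of polyhedra are polyhedra \cite[Theorem~19.3]{Rock}. So Theorem~\ref{thm:conv} applies to the norm, product, prescribed eigenvector, symmetry, structure, correlation, nonnegative, stochastic, and doubly stochastic constraints, and to any combination of them.
\item It applies to the positive semidefinite constraint whenever $\Sh$ is closed. This holds when $C = B^\tp$, since the matrices $BXB^\tp$ are then exactly the positive semidefinite matrices with range inside that of $B$. The target detection problem in \cite[Section~6.3]{WLL}, left there without a guarantee, is thus covered.
\item The rank, Kronecker rank, prescribed eigenvalue, and partial trace constraints are nonconvex in general. Whenever they give a closed nonconvex $\Sh$, Proposition~\ref{prop:nec} applies instead.
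\end{enumerate}

\section{Conclusion}

We showed that the convergence theorem of \cite{WLL}, with its scaling and uniqueness clauses corrected, holds for all $A$, $f$, $\mu$, and initial points exactly when $\{BXC : X \in \mathcal{S}\}$ is closed and convex. In that case one estimate, used twice, proves the whole theorem, and the iteration supplies its own multiplier. For nonconvex constraints the method may still work well, as the experiments in \cite{WLL} suggest, but any guarantee will have to restrict the data or the way the iteration is run.

\end{document}
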